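# The Additive Complexity of Truncated Möbius Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $k$-truncated Möbius transform, which gives the values of a multilinear polynomial of degree $k$ at all $2^n$ points of the Boolean cube. Koivisto (2006) computed it with $O(k2^n)$ additions as a step of exact Bayesian structure discovery. We ask how many additions per value are needed when subtraction is allowed. For $k=o(n)$ the answer is governed by the inverse Ackermann function $\alpha$. The optimal number is $1+o(1)$ if $k\le\alpha(n)-3$, and in particular for every fixed $k$. It is $2+o(1)$ if $k-\alpha(n)\to\infty$. For the transposed, downward transform the constants are $2$ and $3$. The upper bounds hold in every abelian group. The lower bounds hold for XOR circuits of unrestricted depth, so the same constants describe the cost of encoding Reed–Muller codes with XOR gates.

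## 1 INTRODUCTION

Exact algorithms for learning Bayesian networks repeatedly sum a local score over all small subsets of a set of candidate parents. With $n$ candidates and at most $k$ parents, the table of these $2^n$ sums is the *$k$-truncated upward Möbius transform* of the score (Koivisto and Sood, 2004). The forward–backward algorithm of Koivisto (2006) also uses the transposed, *downward* transform. That paper proves that both can be computed with $O(k2^n)$ additions.

The same problem arises in cryptanalysis, where one lists all values of a Boolean polynomial of degree $k$. The algorithms developed there also take $O(k2^n)$ operations (Bouillaguet et al., 2010, Bouillaguet, 2022). Recently the untruncated transform has been shown to need only $O(n^{1/2+\varepsilon}2^n)$ operations over any field; see Theorem E(a) of Tomar (2026) and the preprints credited there. Using this result for the $O(k)$ expensive stages of Koivisto's algorithm gives $O(k^{1/2+\varepsilon}2^n)$, the best bound we know of for large $k$. In all these bounds the cost per value grows with $k$.

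This paper asks what the true cost per value is. Section 2 observes that without subtraction it is about $k$. In Section 3 we show that, with subtraction, $1+o(1)$ additions per value suffice for every fixed $k$, and even for $k\le\alpha(n)-3$, where $\alpha$ is the inverse Ackermann function. In Section 4 we show by a different method that $2+o(1)$ additions suffice for all $k=o(n)$.

In Section 5 we prove that both methods are optimal and that the threshold between them belongs to the problem itself. One addition per value is no longer enough at $k=\alpha(n)+1$, and $2-o(1)$ are necessary once $k-\alpha(n)\to\infty$. The closest earlier argument we know is Sergeev's (2025), which treats the output gates of an XOR circuit as the edges of a graph of large girth. We start from the same idea. Girth alone gives the constant $2$ only when $k-\log_2 n\to\infty$, and the main work is to replace the logarithm by $\alpha$. Inverse Ackermann bounds are familiar from range sums in semigroups (Yao, 1982) and from circuits of bounded depth (Dolev et al., 1983). Here neither cancellation nor depth is restricted.

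We return to Bayesian networks in Section 6 and discuss limitations in Section 7.

## 2 PRELIMINARIES

We identify the subsets of $\{1,\dots,n\}$ with the points of $\{0,1\}^n$ and write $x^S=\prod_{i\in S}x_i$. The upward transform takes the $M=\sum_{j\le k}\binom nj$ coefficients of the polynomial
$$f(x)=\sum_{|S|\le k}f[S]\,x^S$$
and returns the values $f(T)=\sum_{S\subseteq T,\,|S|\le k}f[S]$ for all $T$. Polynomials are always multilinear, their coefficients lie in an arbitrary abelian group, and "degree $k$" means degree at most $k$. The downward transform takes a function $s$ on all subsets and returns $\sum_{T\supseteq S}s(T)$ for all $|S|\le k$. Note that $M=2^{o(n)}$ when $k=o(n)$.

A *circuit* is a sequence of nodes. Each node is an input, the constant $0$, or a *gate* $\pm u\pm w$, where $u$ and $w$ are earlier nodes. Every required value must equal some node, as an integer linear form in the inputs. Each gate counts as one addition. We let $U(n,k)$ and $D(n,k)$ be the least numbers of gates for the upward and the downward transform.

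The transposition principle states that if a 0-1 matrix has $p$ rows and $q$ columns, none of them zero, then its transpose needs exactly $p-q$ more gates than the matrix does (see, e.g., Jukna and Sergeev, 2013). Hence
$$D(n,k)=U(n,k)+2^n-M,\tag{1}$$
and it suffices to study $U$.

The *standard algorithm* writes $f=f_0+x_nf_1$, evaluates $f_0$ and $f_1$ recursively, and adds the two tables. Constants cost nothing. Since $f_1$ has degree $k-1$, induction shows that the number of additions is
$$\sum_T\min\{|T|,k\}\le k2^n.\tag{2}$$

This count is optimal if all gates have the form $u+w$. Define the support of a node as the union of the sets $S$ such that $f[S]$ occurs in it. Let $k\ge1$ and $T\ne\emptyset$, and suppose that $g$ gates of support exactly $T$ take part in computing $f(T)$. These gates fill at least $g-1$ of their own $2g$ operand slots, so they have at most $g+1$ outside operands. Every term of $f(T)$ occurs in an outside operand.

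Each outside operand other than the input $f[T]$ has a support that misses some element of $T$. Pick one missed element for each, and let $S$ be the set of picked elements. Then $f[S]$ occurs in none of these operands. So either $|S|>k$, or $S=T$ and $f[T]$ is a further outside operand. In both cases $g\ge\min\{|T|,k\}$. Summing over $T$ gives the following observation, which is known for $k=n$ (Boyar and Find, 2012); see Kaski et al. (2012) and Sergeev (2012) for related monotone problems.

**Proposition 1 (No subtraction)** *Without subtraction, the upward transform needs exactly $\sum_T\min\{|T|,k\}$ additions.*

Finally, we fix a version of Ackermann's function. For positive integers $t$ let
$$A_1(t)=2t,\qquad A_i(1)=2,\qquad A_i(t+1)=A_{i-1}(A_i(t))\quad(i\ge2),$$
and let $\alpha(n)=\min\{i\ge1:A_i(3)\ge n\}$. The value $A_i(t)$ is strictly increasing in $t$ and nondecreasing in $i$. Also $A_2(t)=2^t$ and $A_i(2)=4$. For $i\ge2$ it follows that
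$$A_{i+1}(3)=A_i(4)=A_{i-1}(A_i(3)),\qquad A_i(3)\ge2^{i+1}.\tag{3}$$

## 3 ONE ADDITION PER VALUE

Our aim is a table of $o(2^n)$ entries such that every value of $f$ is the sum of two of them.

Degree two shows the idea. Let $y$ consist of $b$ variables, and let $x$ consist of $2^b$ groups of $b$ variables, one group for each value of $y$. We have $f(y,x)=f(0,x)+\varphi_y(x)$, where each $\varphi_y$ has degree one. Let $h(x)$ collect, from each $\varphi_y$, the terms whose variable lies in group $y$. Then
$$f(y,x)=\big[f(0,x)+h(x)\big]+\big[\varphi_y(x)-h(x)\big].\tag{4}$$
The first bracket does not depend on $y$, and the second does not depend on group $y$. So each bracket has a table $2^b$ times smaller than that of $f$.

### 3.1 COMPATIBLE PARTITIONS

Fix $b\ge1$. All partitions in this section have blocks of size $2^b$. We call partitions $P_1,\dots,P_r$ of $\{0,1\}^m$ *$j$-compatible* if, for all polynomials $\varphi_1,\dots,\varphi_r$ of degree $j$, there is a function $h$ on $\{0,1\}^m$ such that for every $y$ the function $\varphi_y-h$ is constant on each block of $P_y$. The degree of $h$ is unrestricted.

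We construct $r$ such partitions in dimension $m_j(r)$, where
$$m_0(r)=m_j(1)=b,\qquad m_j(r+1)=m_j(r)+m_{j-1}\big(2^{m_j(r)}\big)\quad(j\ge1).$$
If $j=0$ or $r=1$, we let every partition have a single block and take $h=\varphi_1$.

For the inductive step, let $P_1,\dots,P_r$ be $j$-compatible partitions of $X=\{0,1\}^{m_j(r)}$. Take $(j-1)$-compatible partitions $Q_x$ of a second cube $Z$, one *for each point* $x\in X$. We partition $X\times Z$ as follows.

- For $y\le r$, the blocks of $P'_y$ are the sets $B\times\{z\}$ with $B\in P_y$ and $z\in Z$.
- The blocks of $P'_{r+1}$ are the sets $\{x\}\times C$ with $x\in X$ and $C\in Q_x$.

To check compatibility, let $\varphi_1,\dots,\varphi_{r+1}$ have degree $j$ on $X\times Z$. We may assume $\varphi_{r+1}=0$, since we can subtract it from all the polynomials and add it to $h$ afterwards. For $y\le r$ we may also delete from $\varphi_y$ the monomials with no $x$-variable, as they are constant on the blocks of $P'_y$. This leaves
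$$\varphi_y(x,z)=\sum_{|R|\le j-1}z^R\varphi_{y,R}(x)\qquad(y\le r),$$
where each $\varphi_{y,R}$ has degree $j$.

For each $R$, the compatibility of $P_1,\dots,P_r$ gives a function $h_R$ for the polynomials $\varphi_{1,R},\dots,\varphi_{r,R}$. Put $h'(x,z)=\sum_Rz^Rh_R(x)$. Then $\varphi_y-h'$ is constant on the blocks of $P'_y$ for all $y\le r$.

For each fixed $x$, the polynomial $h'(x,\cdot)$ has degree $j-1$. So there is a single function $h''$ on $Z$ such that, for every $x$, the difference $h'(x,\cdot)-h''$ is constant on the blocks of $Q_x$. Put $h(x,z)=h'(x,z)-h''(z)$. Then $\varphi_{r+1}-h=-h$ is constant on the blocks of $P'_{r+1}$. The conditions for $y\le r$ still hold because $h''$ depends only on $z$. This completes the construction.

We next show that $m_j(r)\le A_{j+1}(b+3r)$ for $j\ge1$. This is clear for $r=1$, and for $j=1$ because $m_1(r)=br$. Let $j\ge2$ and $a=A_{j+1}(b+3r)$, so that $a\ge16$. By induction $b\le m_j(r)\le a$, and
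$$m_j(r+1)\le a+A_j(b+3\cdot2^a)\le A_j(5\cdot2^a)\le A_j\big(2^{2^a}\big)\le A_j(A_j(A_j(a)))=A_{j+1}(b+3r+3).$$

**Lemma 2 (Compatible partitions)** *For all $b,j,r\ge1$, some cube of dimension at most $A_{j+1}(b+3r)$ has $r$ partitions into blocks of size $2^b$ that are $j$-compatible.*

### 3.2 THE ALGORITHM

Let $k\ge2$, $m=m_{k-1}(2^b)$, and $\ell=b+m$. Take $(k-1)$-compatible partitions $P_y$ of $\{0,1\}^m$, indexed by $y\in\{0,1\}^b$. We form a bipartite graph whose left vertices are the points $x\in\{0,1\}^m$ and whose right vertices are the pairs $(y,B)$ with $B\in P_y$. Each point $(y,x)\in\{0,1\}^\ell$ is an edge, joining $x$ to the pair $(y,B)$ with $x\in B$. The graph has $2^\ell$ edges and $2^{\ell-b+1}$ vertices.

Let $\varphi$ have degree $k$ on $\{0,1\}^\ell$. Each difference $\varphi(y,\cdot)-\varphi(0,\cdot)$ has degree $k-1$. So compatibility gives, exactly as in (4), vertex values $p$ with
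$$\varphi(e)=p(u)+p(w)\quad\text{for every edge }e=uw.\tag{5}$$

Such values are easy to compute. Within a component we may add a constant on the left and subtract it on the right, so we may give one vertex of each component the value $0$. We evaluate $\varphi$ by the standard algorithm and then propagate (5) along a spanning forest. This takes at most $(k+1)2^\ell$ additions.

Now let $n\ge\ell$, and write $f(e,z)=\sum_{|R|\le k}z^Rf_R(e)$ with $e\in\{0,1\}^\ell$ and $z\in\{0,1\}^{n-\ell}$. The algorithm is as follows.

1. For each $R$, compute vertex values $p_R$ satisfying (5) for $\varphi=f_R$.
2. For each vertex $u$, evaluate the polynomial $p_u(z)=\sum_Rz^Rp_R(u)$ at all $z$ by the standard algorithm.
3. For each edge $e=uw$ and each $z$, output $f(e,z)=p_u(z)+p_w(z)$.

The three steps take at most $(k+1)2^\ell M$, $k2^{n-b+1}$, and $2^n$ additions, respectively.

It remains to choose $b$. Suppose that $n\ge A_k(t)$ with $t\ge16$, and let $b=\lfloor\log_2t\rfloor-3$. Then $2^b>t/16$. By Lemma 2,
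$$\ell\le b+A_k(b+3\cdot2^b)\le A_k(2^{b+2}),$$
and so $2\ell\le A_k(2^{b+2}+1)\le n$. If $k\le\alpha(n)-3$, we may take $t=A_{\alpha(n)-2}(3)\ge2^{\alpha(n)-1}$, because (3) gives $A_k(t)\le A_{\alpha(n)-1}(3)<n$. The case $k=1$ is covered by (2). We have proved the following.

**Theorem 3 (One addition)** *If $k\ge2$, $t\ge16$, and $n\ge A_k(t)$, then*
$$U(n,k)\le(1+32k/t)\,2^n+(k+1)2^{n/2}M.$$
*In particular, $U(n,k)\le(1+o(1))2^n$ for $1\le k\le\alpha(n)-3$.*

## 4 TWO ADDITIONS PER VALUE

For larger $k$ we express each value by three table entries. We use an edge-coloured graph in which any $k$ colours span a forest. Colourings of this kind have been studied by Nešetřil et al. (2014). We obtain the parameters we need by the usual deletion method.

Fix $b\ge2$ and put
$$d=2^b,\qquad q=100d^2k,\qquad v=(4d)^{2k+1},\qquad r=dv.$$
On $v$ vertices draw $2r$ edges, choosing all endpoints independently and uniformly. Give each edge an independent uniform colour from $\{1,\dots,q\}$. Call a cycle *bad* if it has at most $k$ colours; loops and pairs of parallel edges count as cycles.

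The expected number of cycles of length $i$ is at most $(2r)^i2^iv^{-i}=(4d)^i$. Each is bad with probability at most $\binom qk(k/q)^i$. So the expected number of bad cycles is at most
$$\sum_{i\le2k}(4d)^i+\binom qk\sum_{i>2k}(25d)^{-i}\le2(4d)^{2k}+(300d^2)^k(25d)^{-2k}<r.$$
We take an outcome with fewer than $r$ bad cycles, delete an edge from each, and delete further edges until exactly $r$ remain. We orient the edges arbitrarily.

Now suppose we are given $r$ polynomials $f_e$ of degree $k$ in $m\ge qb$ variables, one for each edge $e$. Assign to the $q$ colours disjoint groups of $b$ variables. A *round* consists of the following steps.

1. For each set $S$ of at most $k$ variables, let $E_S$ be the set of edges whose group meets $S$. Compute vertex values $h_u[S]$ with $h_u[S]-h_w[S]=f_e[S]$ for all $e=(u,w)\in E_S$. Let $h_u=\sum_Sh_u[S]x^S$.
2. For each edge $e=(u,w)$, compute the coefficients of $g_e=f_e-h_u+h_w$.
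3. For each vertex $u$, compute the coefficients of the $d$ polynomials obtained from $h_u$ by fixing its first $b$ variables.

Step 1 is possible because $E_S$ has at most $k$ colours and is therefore a forest, along which we propagate the values. (The same device is used in the perfect hashing scheme of Czech et al., 1992.) By construction, no monomial of $g_e$ meets the group of $e$. So $g_e$ is a polynomial in $m-b$ variables.

Thus a round replaces $r$ polynomials in $m$ variables by $r+dv=2r$ polynomials in $m-b$ variables, all of degree $k$. Once these have been evaluated, each value of $f_e=g_e+h_u-h_w$ costs two additions. The three steps themselves take at most $vM$, $2rM$, and $vbdM$ additions, the last by (2). Their total is at most $(b+3)rM$.

To evaluate a single polynomial $f$ in $n$ variables, we first fix $\log_2r$ variables in all $r$ ways. By (2), the coefficients of the resulting $r$ polynomials cost at most $krM$ additions. We then perform $\tau=\lceil2\log_2n\rceil$ levels of rounds, each time splitting the current polynomials into batches of $r$. For fixed $b$ and $k=o(n)$ we have $\log_2r+\tau b+qb=o(n)$, so for large $n$ enough variables remain at every level.

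After $i$ levels there are $2^ir$ polynomials, with $(2/d)^i2^n$ values in all. We evaluate those of the last level by the standard algorithm. The total number of additions is at most
$$2\cdot2^n\sum_{i\ge0}(2/d)^i+k(2/d)^\tau2^n+\big(k+(b+3)2^\tau\big)rM.$$
The second term is at most $2^n/n$, and the third is $2^{o(n)}$. Hence $\limsup U(n,k)/2^n\le2/(1-2^{1-b})$. Since $b$ is arbitrary, we obtain our second upper bound.

**Theorem 4 (Two additions)** *If $k=o(n)$, then $U(n,k)\le(2+o(1))2^n$.*

## 5 MATCHING LOWER BOUNDS

Reducing a circuit modulo 2 turns every gate into an XOR. So in this section we work over $\mathbb F_2$.

We use the well-known dual distance of Reed–Muller codes:

$(*)$ *If $Y\subseteq\mathbb F_2^n$ is nonempty and every polynomial of degree $k$ sums to zero over $Y$, then $|Y|\ge2^{k+1}$.*

Indeed, if $Y$ is smaller, repeatedly choose a coordinate that is not constant on the remaining points and keep the smaller side. After at most $k$ steps one point remains, and the product of the chosen literals sums to $1$ over $Y$.

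We also use the fact that a uniformly random affine map $\mathbb F_2^n\to\mathbb F_2^j$ takes uniform and pairwise independent values at distinct points.

### 5.1 GRAPHS WITH POTENTIALS

A *$k$-graph* is a nonempty multigraph whose edges $e$ carry distinct labels $x_e$ from some space $\mathbb F_2^n$, and which has the following property. For every polynomial $\varphi$ of degree $k$ there is a *potential* $p$ on the vertices with
$$\varphi(x_e)=p(u)+p(w)\quad\text{for every edge }e=uw.$$
Subgraphs of $k$-graphs are $k$-graphs, and every $k$-graph is a $(k-1)$-graph. Summing around a cycle and applying $(*)$ shows that a $k$-graph has girth at least $2^{k+1}$.

For a positive integer $d$, let $\nu_k(d)$ be the least number $v$ of vertices of a $k$-graph with at least $dv$ edges, or infinity if there is none. A loopless graph with at least $dv$ edges has a subgraph of minimum degree greater than $d$. For $k\ge2$ its girth is at least $8$, and counting the vertices in a ball of radius two gives
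$$\nu_k(d)\ge d^2.\tag{6}$$

The key step is the following recursion, for $k\ge3$, $d\ge8$, and positive integers $\Delta$:
$$\nu_k(d)\ge\Delta\quad\Longrightarrow\quad\nu_k(8d)\ge\nu_{k-1}(\Delta).\tag{7}$$
Assume that $\nu_k(d)\ge\Delta$, and suppose for a contradiction that some $k$-graph has $v<\nu_{k-1}(\Delta)$ vertices and $E\ge8dv$ edges.

Give each edge $e$ the colour $\psi(x_e)$, where $\psi$ is a random affine function. Let $\deg_c(u)$ be the number of edges of colour $c$ at $u$. By pairwise independence, $(\deg_1(u)-\deg_0(u))^2$ has expectation $\deg(u)$. So by the Cauchy–Schwarz inequality some $\psi$ satisfies
$$\sum_u|\deg_1(u)-\deg_0(u)|\le\sum_u\sqrt{\deg(u)}\le\sqrt{2Ev}.\tag{8}$$
Replacing $\psi$ by $\psi+1$ if necessary, we may assume that at least $E/2$ edges have colour $1$. Consider the components of the spanning subgraph of colour $0$. Call a component *small* if it has fewer than $\Delta$ vertices, and *large* otherwise.

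A small component is a $k$-graph with fewer than $\nu_k(d)$ vertices, so it has fewer than $d$ edges per vertex. Hence $\deg_0$ sums to at most $2dv$ over the small components. By (8), at most $2dv+\sqrt{2Ev}$ edges of colour $1$ meet a small component.

Now contract each large component to a vertex, and keep the edges of colour $1$ with both ends in large components. Unless it is empty, the result is a $(k-1)$-graph. To see this, let $\varphi$ have degree $k-1$. A potential for $\psi\varphi$ is constant on each component, and $\psi\varphi$ agrees with $\varphi$ on the edges of colour $1$. The contracted graph has at most $v/\Delta<\nu_{k-1}(\Delta)$ vertices, so it has at most $\Delta\cdot v/\Delta=v$ edges.

Adding the two counts and using $v\le E/(8d)\le E/64$, we get
$$\frac E2\le2dv+v+\sqrt{2Ev}\le\Big(\frac14+\frac1{64}+\frac1{\sqrt{32}}\Big)E<0.45E.$$
This contradiction proves (7).

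It follows that $\nu_k(8^t)\ge8^{A_{k-1}(t)}$ for all $k\ge2$ and $t\ge1$. The cases $k=2$ and $t=1$ are given by (6). Otherwise (7) and induction give
$$\nu_k(8^{t+1})\ge\nu_{k-1}\big(8^{A_{k-1}(t)}\big)\ge8^{A_{k-2}(A_{k-1}(t))}=8^{A_{k-1}(t+1)}.$$
For $k\ge\alpha(n)+1$ this yields $\nu_k(512)\ge8^n$. A graph with distinct labels in $\mathbb F_2^n$ has at most $2^n$ edges, so we have the following bound.

**Lemma 5 (Sparsity)** *If $k\ge\alpha(n)+1$, then a $k$-graph with $v$ vertices and labels in $\mathbb F_2^n$ has fewer than $512v$ edges.*

### 5.2 FROM CIRCUITS TO GRAPHS

Let $k\ge1$, and consider an XOR circuit with $L$ gates for the upward transform. The $2^n$ required values are distinct nonzero linear forms. For each we designate one *output* node that computes it. Only the output for the empty set can be an input, so
$$L\ge2^n-1.\tag{9}$$

We define a multigraph $H$. Its vertices are the nodes that are not outputs, including the constant $0$. Their number is
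$$W=L+M+1-2^n.\tag{10}$$
Each output gate gives an edge that joins its two operands, where any operand that is itself an output is replaced by the vertex $0$. So $H$ has at least $2^n-1$ edges.

Each edge $e$ receives a vector $\lambda_e$ over $\mathbb F_2$, indexed by the points of $\mathbb F_2^n$. It is the sum of the unit vectors of the output computed by the gate and of those operands that are outputs. Let $u(\varphi)$ be the value of node $u$ when the inputs are the coefficients of $\varphi$. For every edge $e=uw$ and every $\varphi$ of degree $k$, the equation of the gate reads
$$u(\varphi)+w(\varphi)=\sum_x\lambda_e(x)\varphi(x).\tag{11}$$

Each $\lambda_e$ has weight at most $3$. The vectors $\lambda_e$ are linearly independent, because the point of an output gate occurs in its own vector and in that of no earlier gate. So the vectors along a cycle have a nonzero sum, and by (11) every polynomial of degree $k$ sums to zero over its support. By $(*)$, the girth of $H$ is at least $2^{k+1}/3$.

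Suppose that $k\ge\alpha(n)+1$. Then $k\ge2$, so $H$ is simple and at most $W-1$ edges meet the vertex $0$. The other edges carry distinct unit vectors, and by (11) they form a $k$-graph on the remaining vertices. Lemma 5 gives $2^n-1\le513(W-1)$, and hence
$$L\ge\Big(1+\frac1{513}\Big)2^n-M-1.\tag{12}$$

### 5.3 THE CONSTANT TWO

We now show that, for slightly larger $k$, the graph $H$ has barely more edges than vertices. Otherwise we could contract balls to get a dense graph, as Thomassen (1983) does for graphs of large girth. At the price of a few degrees, we will turn that graph into one that violates Lemma 5.

Let $j\ge10$ and $k\ge\alpha(n)+1+j$. Put
$$\rho=2^{j-5},\qquad\delta=(2j+10)/\rho\le1.$$
Suppose that $H$ has at least $(1+\delta)W$ edges. Choose a minimal nonempty vertex set $V$ that spans at least $(1+\delta)|V|$ edges. From now on we work in the subgraph induced by $V$. By minimality, every set $B\subseteq V$ meets at least $(1+\delta)|B|$ of its edges.

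Let $B_i$ be the ball of radius $i$ around any vertex. The girth exceeds $2\rho$, so for $i<\rho$ the edges that meet $B_i$ form a tree on $B_{i+1}$. Thus $|B_{i+1}|\ge(1+\delta)|B_i|$, and $|B_\rho|\ge(1+\delta)^\rho$.

Choose a maximal set of *roots* at pairwise distances greater than $2\rho$. Their balls of radius $\rho$ are disjoint, so there are at most $(1+\delta)^{-\rho}|V|$ roots. Breadth-first search from the roots gives a spanning forest of depth at most $2\rho$. Let $F$ be the set of edges outside this forest. Then $|F|\ge\delta|V|$.

For $e\in F$, let $a_e$ and $a'_e$ be the roots of its two ends. Let $\mu_e$ be the sum of $\lambda_e$ and the vectors along the two forest paths to these roots. By (11),
$$a_e(\varphi)+a'_e(\varphi)=\sum_x\mu_e(x)\varphi(x)\tag{13}$$
for every $\varphi$ of degree $k$. The weight of $\mu_e$ is at most $3(4\rho+1)\le16\rho$.

The vectors $\mu_e$ are linearly independent, since each is $\lambda_e$ plus vectors of forest edges. So the matrix with rows $\mu_e$ has a nonsingular square submatrix of order $|F|$. A nonzero term of its determinant gives *distinct* points $x_e$, $e\in F$, with $\mu_e(x_e)=1$.

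Let $\chi$ be the indicator of the zero set of a random affine map $\mathbb F_2^n\to\mathbb F_2^j$. It is a polynomial of degree $j$. Call $e\in F$ *good* if $x_e$ is the unique point in the support of $\mu_e$ at which $\chi=1$. By pairwise independence, this has probability at least
$$2^{-j}-16\rho\,2^{-2j}=2^{-j-1}.$$
Fix $\chi$ so that at least $2^{-j-1}\delta|V|$ edges are good.

Let $\varphi$ have degree $k-j$. Applying (13) to $\chi\varphi$ gives, for every good edge $e$,
$$a_e(\chi\varphi)+a'_e(\chi\varphi)=\varphi(x_e).$$
So the good edges, drawn between $a_e$ and $a'_e$ and labelled by $x_e$, form a $(k-j)$-graph on the roots. Lemma 5 now yields
$$2^{-j-1}\delta|V|<512(1+\delta)^{-\rho}|V|,$$
that is, $\delta(1+\delta)^\rho<2^{j+10}$. But $\delta\ge2^{-j}$, and $\delta\le1$ implies $(1+\delta)^\rho\ge2^{\delta\rho}=2^{2j+10}$. This is a contradiction.

Hence $2^n-1<(1+\delta)W$, and so $W>(1-\delta)2^n-1$. With (10) this gives the lower bound.

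**Theorem 6 (Lower bound)** *If $j\ge10$ and $\alpha(n)+1+j\le k\le n$, then every XOR circuit for the $k$-truncated upward transform has at least*
$$\big(2-(j+5)2^{6-j}\big)2^n-M-2$$
*gates.*

Combining Theorems 3, 4, and 6 with (1), (9), and (12), we can answer the question of Section 1.

**Theorem 7 (Main)** *Let $1\le k=o(n)$.*

1. *If $k\le\alpha(n)-3$, then $U(n,k)=(1+o(1))2^n$ and $D(n,k)=(2+o(1))2^n$.*
2. *If $k\ge\alpha(n)+1$, then $U(n,k)\ge(1+\frac1{513}-o(1))2^n$.*
3. *If $k-\alpha(n)\to\infty$, then $U(n,k)=(2+o(1))2^n$ and $D(n,k)=(3+o(1))2^n$.*

*The statements about $U$ also hold for the number of XOR gates needed to encode the binary Reed–Muller code of order $k$ and length $2^n$ from the monomial coefficients.*

## 6 APPLICATION TO EDGE POSTERIORS

Consider the forward–backward algorithm of Koivisto (2006) for $n$ attributes and maximum indegree $k=o(n)$, with the local scores and the order weights given. It performs one upward and one downward transform on $n-1$ elements for each attribute. Suppose that the upward transform costs $c+o(1)$ additions per value. By (1), the two transforms then cost $2c+1+o(1)$ additions for each of the $n2^{n-1}$ pairs of an attribute and a candidate set.

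Each pair also accounts for at most seven other operations. One multiplies by the order weight, two belong to the forward recursion, two to the backward recursion, and two form the input of the downward transform. The final sums over parent sets take $O(n^2M)$ operations. The total is $(c+4+o(1))n2^n$. The standard algorithm has $c=k$, while Theorems 3 and 4 give the following.

**Corollary 8** *Given the local scores and order weights of an order-modular model, all edge posteriors can be computed with $(5+o(1))n2^n$ arithmetic operations for any fixed maximum indegree, and with $(6+o(1))n2^n$ for any maximum indegree $k=o(n)$.*

## 7 CONCLUDING REMARKS

We have determined the leading constant in the additive complexity of the truncated Möbius transforms for sublinear $k$, outside a narrow window around $\alpha(n)$. The factor $k$ of the standard algorithm is unavoidable without subtraction. With subtraction it becomes one below the window and two above it.

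These results count exact arithmetic operations, and we do not expect them to speed up the learning of networks with 25 attributes. The construction of Section 3 needs enormous $n$, and Theorem 7 shows that this is unavoidable as $k$ grows. The constants of Section 4 are also large. Moreover, subtraction can destroy the relative accuracy of floating-point scores.

Three questions remain open here. We have not determined the constant when $k\ge\alpha(n)-2$ and $k-\alpha(n)$ stays bounded, nor when $k$ is proportional to $n$. Also, our lower bounds allow free multiplication by integers, since they are proved modulo 2, but they do not cover division by two. Does the threshold stay at $\alpha(n)$ when the gates may use arbitrary real coefficients?
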